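# Learning Almost All of a Hidden Matching

Claude

*Autonomous unpublished manuscript*

### Explicit Deterministic Algorithms with One, Two and Three Rounds

**Abstract**

A matching on $n$ vertices is hidden, and a query asks whether a given set of vertices contains one of its edges. Alon, Beigel, Kasif, Rudich and Sudakov proved that a deterministic algorithm needs $\Omega(n^2)$ queries to learn the matching in one round, and they constructed a 2-round algorithm with $O(n^{3/2})$ queries. We show that, for $1\le d\le n/8$, one round of $n^{2+o(1)}/d$ queries finds all but $d$ edges, and a second round of $d$ queries finds the rest. For either purpose, $\Omega(n^2/d)$ queries in the first round are necessary. In particular, $n^{1+o(1)}$ queries find all but $o(n)$ edges in one round, and all edges in two rounds. With three rounds, $n(\log n)^{O(1)}$ queries suffice. All our algorithms are deterministic and run in polynomial time. For every fixed $r$ and $d\le n/(6r)$, the same tradeoff holds for $r$-uniform matchings, up to a factor $n^{o(1)}$.

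## 1 Introduction

Closing the gaps left by shotgun sequencing requires finding which pairs of primers lie at opposite ends of a gap. In multiplex PCR, many primers are placed in one tube, and a reaction shows that the tube holds at least one such pair. Tubes can be processed in parallel, but experiments that depend on earlier results must wait. One therefore wants a pooling scheme with few tubes and very few rounds, which can be computed efficiently and never fails.

Alon, Beigel, Kasif, Rudich and Sudakov [2] studied the following model of this task. An unknown matching $M$, not necessarily perfect, is given on $V=\{1,\dots,n\}$. For $F\subseteq V$ we may ask

$$Q_F:\qquad \text{is some edge of } M \text{ a subset of } F\,? \tag{1}$$

A query is *positive* if the answer is yes, and *negative* otherwise. A *round* is a batch of queries asked simultaneously. We call an algorithm *explicit* if it is deterministic and both chooses its queries and computes its output in time polynomial in $n$.

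Counting shows that $\Omega(n\log n)$ queries are needed in any number of rounds. It is proved in [2] that one randomized round attains this order, whereas one deterministic round requires $\frac{49}{153}\binom n2$ queries. For fixed $k\ge2$, the explicit $k$-round algorithms of [2] use $n^{1+1/(2(k-1))}(\log n)^{O(1)}$ queries. That paper asks for better deterministic algorithms, or for lower bounds.

Our main result shows that the quadratic cost of determinism is spent on the last few edges.

**Theorem 1.1** *There is a constant $c$ such that for all integers $n\ge4$ and $1\le d\le n/2$ there is an explicit algorithm that asks one round of at most*

$$\frac{n^2}{d}\,(\log n)^c\,2^{c\sqrt{\log d\,\log\log n}}$$

*queries and outputs a set $M'\subseteq M$ with $|M\setminus M'|\le d$. A second round of at most $d$ queries then determines $M$.*

For $d\le n/8$ this is optimal up to a factor $n^{o(1)}$, even among algorithms with unlimited computing time.

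**Theorem 1.2** *Let $d$ be an integer with $0\le d\le (n-2)/4$, and let $\mathcal F$ be a fixed family of queries. Suppose that the answers to $\mathcal F$ always determine $|M|$ up to an additive error of $d$, or that $M$ can always be identified with $d$ further adaptive queries. Then*

$$|\mathcal F|\ \ge\ \frac{49}{153}\cdot\frac1{2d+1}\binom{n-4d}2 .$$

The case $d=0$ is the lower bound of [2]. At the other end of the range we obtain the first two parts of the next theorem.

**Theorem 1.3** *There are explicit algorithms that find*

- *all but $o(n)$ edges of $M$ in one round, with $n\,2^{O(\sqrt{\log n\log\log n})}$ queries;*
- *all of $M$ in two rounds, with $n\,2^{O(\sqrt{\log n\log\log n})}$ queries;*
- *all of $M$ in three rounds, with $n(\log n)^{O(1)}$ queries.*

Thus the optimal exponent of $n$ for explicit $k$-round algorithms is $1$ for every $k\ge2$. The algorithms of [2] need $\Omega(\log n/\log\log n)$ rounds to reach $n(\log n)^{O(1)}$ queries. Our bounds are asymptotic, and we do not claim a saving at laboratory sizes.

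The main tool is a substitute for the projective planes used in [2]. In a plane, every pair of points lies on just one line. However, a matching with about $n/2$ edges can be concentrated on about $\sqrt n$ lines. We construct a family of sets in which every pair lies in few sets, and yet the edges of every sparse graph of small degree are spread over many sets. The construction is in Section 3, and Theorems 1.1 and 1.2 are proved in Sections 4 and 5. Section 6 treats other graphs and hypergraphs, and Section 7 contains the 3-round algorithm.

All logarithms are in base 2. An *$r$-graph* is a family of $r$-element subsets of $V$. Throughout, $n\ge4$ and $r\ge2$ is fixed. Implied constants, including the exponents of running times, may depend on $r$.

## 2 Related Work

Angluin and Chen [4] learn any graph with $O(\log n)$ adaptive queries per edge. Abasi and Bshouty [1] study graphs with $m$ edges in a bounded number of rounds. Their deterministic 2-round algorithm uses $O(m^2\log n)$ queries and is not explicit. They also treat vertices of large degree separately from the remaining pairs, an idea that we use. Kupfer and Nisan [10] find *one* edge of a hidden matching with $O(n\log^2n)$ deterministic nonadaptive queries. Balkanski, Hanguir and Wang [5] learn hypergraph matchings with arbitrary edge sizes by a randomized algorithm with polylogarithmically many rounds. We know of no published improvement of the deterministic bounds of [2] for matchings in a fixed number of rounds.

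In ordinary group testing, which is the case $r=1$, it is known that a second round or an approximate answer removes the quadratic cost of one round [7, 6]. Explicit constructions from dispersers and extractors are due to Indyk [9] and Cheraghchi [6]. These do not apply directly here, because we cannot test an arbitrary set of pairs.

Several of our steps have precedents. Hashing the coordinates of a correlated tuple separately goes back to Slepian and Wolf [12], and was done with extractors by Zimand [15]. Our bounded families and their covers are versions of Talagrand's spread measures and small families [13]. Reducing to small instances and solving these by a costly design is the approach of the splitters of Naor, Schulman and Srinivasan [11]. Theorem 1.2 is deduced from the lemma on sparse families in [2].

## 3 Expanding families of pools

For $G\subseteq V^r$, $I\subseteq[r]$ and $z\in V^I$, write $G(I,z)=\{x\in G:x_I=z\}$. We say that $G$ is *$(K_1,\dots,K_r)$-bounded* if

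$$|G(I,z)|\le\prod_{i\notin I}K_i\qquad\text{for all } I \text{ and } z,$$

including $I=\emptyset$. If all $K_i$ equal $K$, we say that $G$ is *$K$-bounded*. We apply these terms to $r$-graphs by listing each edge in increasing order. For example, a graph with at most $K^2$ edges and maximum degree at most $K$ is $K$-bounded.

This section is devoted to the following lemma.

**Lemma 3.1 (Pooling)** *Let $K\le n$ be a power of two. There is a number $\Lambda$ with*

$$\log n\le\Lambda\le O(\log n)\cdot 2^{O(\sqrt{\log K\log\log n})}$$

*for which one can construct, in polynomial time, a list of subsets of $V$, called pools, such that:*

*(i) there are at most $\Lambda K^r$ pools;*

*(ii) every $r$-set is contained in at most $\Lambda$ pools;*

*(iii) for every $K$-bounded $r$-graph $G$, at least $|G|/\Lambda$ pools contain an edge of $G$.*

Pools are counted with multiplicity. We need two standard tools. The first is a form of the method of conditional expectations (see [3]).

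**Lemma 3.2 (Selection)** *Let $\omega_1,\dots,\omega_T$ be independent, each uniform on a finite set. Let each of $Y_1,\dots,Y_N$ be a sum of the form $\sum_iZ_i(\omega_i)$, where the functions $Z_i$ take values in $\{0,1\}$ and are given by tables. In time polynomial in the size of the tables, one can find values of the $\omega_i$ for which*

$$\tfrac12\mathbb EY_a-\log(2N)\le Y_a\le2\,\mathbb EY_a+\log(2N)\qquad\text{for all }a.$$

**Proof:** For each sum $Y$ we have

$$\mathbb E2^Y=\prod_i(1+\mathbb EZ_i)\le2^{2\mathbb EY},\qquad \mathbb E2^{-Y}=\prod_i(1-\tfrac12\mathbb EZ_i)\le2^{-\mathbb EY/2}.$$

The variable $\sum_a\left(2^{Y_a}/\mathbb E2^{Y_a}+2^{-Y_a}/\mathbb E2^{-Y_a}\right)$ has expectation $2N$, and its conditional expectations are explicit sums of products. Fix the $\omega_i$ one at a time without increasing the conditional expectation. At the end, every term is at most $2N$. □

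In our applications $N\le n^{O(1)}$. Fix an integer $\ell=O(\log n)$ that is at least $\log n$ and at least every value of $\log(2N)$ that occurs.

By a *random function* $V\to\{0,1\}^b$ we mean the first $b$ bits of a random polynomial of degree less than $2r$. The polynomial is taken over the smallest field of characteristic 2 with at least $\max(n,2^b)$ elements, in which we embed $V$. Any $2r$ values are independent and uniform. A *random set of density* $2^{-b}$ is the zero set of such a function. We always have $2^b\le n^{O(1)}$, so these sample spaces have polynomial size.

The second tool is an extractor.

**Theorem 3.3 (Guruswami, Umans and Vadhan [8])** *Fix $\varepsilon>0$. For all integers $1\le b\le a/2$ there is a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^a\times[D]\to\{0,1\}^b$, with $D\le a^{O(1)}$, having the following property. If $v$ is uniform on a set of at least $2^{2b}$ strings and $s$ is independent and uniform on $[D]$, then $\mathrm{Ext}(v,s)$ is within statistical distance $\varepsilon$ of uniform.*

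Put

$$\tau=1+\left\lfloor\sqrt{\log K\log\log n}\right\rfloor,\qquad t=2^\tau,\qquad u=2^rt,$$

and let $\Gamma=\{0,1\}^{\tau+r}$, an additive group of order $u$. Theorem 3.3 with $\varepsilon=2^{-r-1}$ gives a map $\mathrm{Ext}:V\times[D]\to\Gamma$ with $D\le(\log n)^{O(1)}$ and the following property.

> $(*)$ If $B\subseteq\Gamma$ and $|B|\le t$, then fewer than $u^2$ vertices $v$ satisfy $\mathrm{Ext}(v,s)\in B$ for at least $D/2^{r-1}$ values of $s$.

Indeed, the uniform distribution on $u^2$ such vertices would give $B$ probability at least $2^{1-r}>|B|/u+\varepsilon$. If $n<u^2$, any map has property $(*)$.

The next lemma cuts a bounded family along one coordinate. It holds even when the extractor is shifted by an arbitrary function $g$, and we will use this freedom to obtain (ii).

**Lemma 3.4 (Splitting)** *Let $g:V\to\Gamma$ be arbitrary, and put $h_s(v)=\mathrm{Ext}(v,s)+g(v)$. Let $G\subseteq V^r$ be $(K_1,\dots,K_r)$-bounded, where $K_1\ge u^4$ is divisible by $t$. Then there are pairwise disjoint $(K_1/t,K_2,\dots,K_r)$-bounded families*

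$$G_{s,a}\subseteq\{x\in G:h_s(x_1)=a\}\qquad(s\in[D],\ a\in\Gamma)$$

*of total size at least $|G|/2$. The same holds for every other coordinate.*

**Proof:** Take disjoint families with the required inclusions and bounds, and of maximum total size. We count the members of $G$ that are left over.

For $I\subseteq\{2,\dots,r\}$, let $R_I=\prod_{i\notin I\cup\{1\}}K_i$. For $z\in V^I$, let $B(I,z)$ be the set of $a\in\Gamma$ such that $|G_{s,a}(I,z)|=R_IK_1/t$ for some $s$. The families are disjoint and $|G(I,z)|\le R_IK_1$, so $|B(I,z)|\le t$. Moreover,

$$B(I,z)\ne\emptyset\quad\Longrightarrow\quad|G(I,z)|\ge R_IK_1/t. \tag{2}$$

Let $x$ be left over. For every $s$, adding $x$ to $G_{s,h_s(x_1)}$ would violate a bound. The bounds with $1\in I$ hold for all subfamilies of $G$. Hence $h_s(x_1)\in B(I,x_I)$ for some $I\subseteq\{2,\dots,r\}$. One such $I$ works for at least $D/2^{r-1}$ values of $s$, and we charge $x$ to $(I,x_I)$.

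Fix a pair $(I,z)$ that receives a charge. Apply $(*)$ to each of the $u$ translates of $B(I,z)$. This shows that the tuples charged to $(I,z)$ have at most $u^3$ different first coordinates. Each first coordinate occurs in at most $R_I$ members of $G(I,z)$. By (2), the number of charges is at most

$$u^3R_I\le\frac{u^3t}{K_1}\,|G(I,z)|\le2^{-r}|G(I,z)|.$$

Summing over $z$ and over the $2^{r-1}$ sets $I$ gives at most $|G|/2$. □

**Proof of Lemma 3.1:** Let $L\ge0$ be the least integer with $K/t^L<u^4$. Then $t^L\le K$, so $L\le\sqrt{\log K/\log\log n}$ and $(2D)^L=2^{O(\tau)}$.

We build a rooted tree of depth $L$. Every node carries a box $X_1\times\dots\times X_r\subseteq V^r$, and the root carries $V^r$. Every internal node $\nu$ also has its own function $g_\nu:V\to\Gamma$, chosen below. Its children are indexed by $(s,a)\in[D]^r\times\Gamma^r$, and the child $(s,a)$ has sides

$$X_i'=\{v\in X_i:\ \mathrm{Ext}(v,s_i)+g_\nu(v)=a_i\}.$$

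The pools are the sets $X_1\cup\dots\cup X_r$ at the leaves.

*Property (i).* The number of leaves is $(Du)^{rL}\le(2^rD)^{rL}K^r=2^{O(\tau)}K^r$.

*Property (iii).* Suppose that a $(K/t^j)$-bounded family lies in the box of a node of depth $j<L$. Apply Lemma 3.4 to each coordinate in turn. This places at least a $2^{-r}$ fraction of the family in disjoint $(K/t^{j+1})$-bounded families, one in the box of each child.

Starting from $G$ at the root, at least $2^{-rL}|G|$ edges reach the leaves. Each leaf receives at most $(K/t^L)^r<u^{4r}$ edges. Hence at least $|G|/(2^{rL}u^{4r})=|G|/2^{O(\tau)}$ pools contain an edge of $G$, however the functions $g_\nu$ are chosen.

*Property (ii).* Let $e$ be an $r$-set and let $\varphi:e\to[r]$ be any map. A node *holds* $(e,\varphi)$ if $v\in X_{\varphi(v)}$ for all $v\in e$. Let $N_j$ be the maximum, over $(e,\varphi)$, of the number of nodes of depth $j$ that hold $(e,\varphi)$. Thus $N_0=1$.

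We choose the functions $g_\nu$ one level at a time. Fix $e$, $\varphi$ and $s\in[D]^r$, and put $\rho=|\varphi(e)|$. Suppose that $\nu$ holds $(e,\varphi)$. Consider the event that the values $\mathrm{Ext}(v,s_{\varphi(v)})+g_\nu(v)$, for $v\in e$, are constant on each fibre of $\varphi$. If it occurs, the child $(s,a)$ holds $(e,\varphi)$ for exactly $u^{r-\rho}$ values of $a$. Otherwise no such child holds it. For a random function $g_\nu$, the event has probability $u^{\rho-r}$.

By Lemma 3.2 we can choose the functions at depth $j$ so that, for every $(e,\varphi,s)$, the event occurs at no more than $2N_ju^{\rho-r}+\ell$ of the nodes holding $(e,\varphi)$. Therefore

$$N_{j+1}\le D^r(2N_j+u^r\ell),$$

and by induction $N_L\le(3D^r)^Lu^r\ell$. If a pool contains $e$, its leaf holds $(e,\varphi)$ for one of the $r^r$ maps $\varphi$. So $e$ lies in at most $2^{O(\tau)}\ell$ pools.

All three properties hold with $\Lambda=2^{O(\tau)}\ell$. The tree has polynomial size, so the construction takes polynomial time. □

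## 4 The proof of the main result

We prove Theorem 1.1 in a more general form.

**Theorem 4.1** *Let $1\le d,\Delta\le m\le n^r$ be given integers, and let $H$ be a hidden $r$-graph with at most $m$ edges and maximum degree at most $\Delta$. There is an explicit algorithm that asks one round of*

$$\frac{m^2}{d}\,(\Delta\log n)^{O(1)}\,2^{O(\sqrt{\log d\log\log n})}$$

*queries and outputs $H'\subseteq H$ with $|H\setminus H'|\le d$. A second round of at most $d$ queries then determines $H$.*

The first round learns everything inside each pool that contains few edges. By the Pooling Lemma, the $r$-sets that remain undecided include no large bounded family. The next lemma turns this into a short description of them.

Let $\mathcal C$ be a family of nonempty sets of size at most $r$. It *covers* an $r$-graph $G$ if every edge of $G$ contains a member of $\mathcal C$. For a given $K$, its *weight* is $\sum_{J\in\mathcal C}K^{-|J|}$.

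**Lemma 4.2 (Covering)** *Suppose that every $K$-bounded subfamily of a given $r$-graph $G$ has at most $b$ edges, where $b<K^r$. Then a cover of $G$ of weight at most $2^rb/K^r$ can be found in polynomial time.*

**Proof:** Greedily choose an inclusion-maximal $K$-bounded family $G_0\subseteq G$. Call $(I,z)$ *full* if $|G_0(I,z)|=K^{r-|I|}$. This is impossible for $I=\emptyset$. For every $x\in G$, some $(I,x_I)$ is full: use $I=[r]$ if $x\in G_0$, and maximality otherwise.

Let $\mathcal C$ consist of the vertex sets of the tuples $z$ in full pairs. For each $I$ there are at most $b/K^{r-|I|}$ of these, and they contribute at most $b/K^r$ to the weight. □

Inside a pool we use the following design.

**Lemma 4.3 (Few Edges)** *For every positive integer $\mu\le n^{O(1)}$ one can construct, in polynomial time, a family $\mathcal S$ of $O\big(\mu(\mu+\min(\Delta,\mu)^r)\log n\big)$ sets with the following property. Let $H$ have maximum degree at most $\Delta$, and let $P\subseteq V$. From the answers to the queries $P\cap S$, $S\in\mathcal S$, one can decide in polynomial time whether $P$ contains at most $\mu$ edges of $H$, and if so find them.*

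**Proof:** Put $\delta=\min(\Delta,\mu)$. Let $p$ be the largest power of $1/2$ with $r\delta p\le1/16$ and $\mu p^r\le1/16$. Put $Y=8(r\delta+\mu+1)\ell$. Apply Lemma 3.2 to $Yp^{-r}$ random sets of density $p$. We get a family $\mathcal S$ of the stated size in which

- every $r$-set lies in at least $Y/2-\ell$ members;
- every $(r+1)$-set lies in at most $2Yp+\ell$ members;
- every $2r$-set lies in at most $2Yp^r+\ell$ members.

Write $H[P]$ for the set of edges inside $P$. Suppose that $|H[P]|\le\mu$, and let $e\subseteq P$ be an $r$-set that is not an edge. At most $r\delta$ edges of $H[P]$ meet $e$, and each has a vertex outside $e$. Thus the number of members of $\mathcal S$ containing both $e$ and an edge of $H[P]$ is at most

$$r\delta(2Yp+\ell)+\mu(2Yp^r+\ell)\le Y/4+(r\delta+\mu)\ell<Y/2-\ell.$$

So $e$ lies in a negative query.

Let $C$ be the family of $r$-subsets of $P$ that lie in no negative query. We always have $H[P]\subseteq C$, and we have shown that equality holds when $|H[P]|\le\mu$. Hence $|C|\le\mu$ if and only if $|H[P]|\le\mu$, and in that case $C=H[P]$. □

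**Lemma 4.4 (First Round)** *Let $H$ have at most $m\le n^r$ edges and maximum degree at most $\Delta$. Let $K$ be a power of two with $\lambda=m/K^r\ge1$, and let $\Lambda$ be as in Lemma 3.1. One explicit round of*

$$\Lambda^{O(1)}\,m\,\big(\lambda+\min(\Delta,\lambda)^r\big)$$

*queries yields a subfamily $H'\subseteq H$ and a cover of $H\setminus H'$ of weight at most $1$.*

**Proof:** Apply Lemma 4.3 to every pool, with $\mu=\lceil2^r\Lambda^2\lambda\rceil$. By (i), the number of queries is as stated.

Call a pool *light* if it contains at most $\mu$ edges of $H$, and *heavy* otherwise. We learn which pools are light, and we learn the set $H'$ of edges lying in light pools. By (ii), the number of heavy pools is at most $m\Lambda/\mu\le K^r/(2^r\Lambda)$.

Let $G$ consist of all $r$-sets contained in no light pool. Then $G$ is known and contains $H\setminus H'$. By (iii), every $K$-bounded subfamily of $G$ has at most $K^r/2^r$ edges. Now apply Lemma 4.2. □

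**Lemma 4.5 (Last Round)** *Let $K\le n$ and $\Delta\le n^r$, and let $H$ have maximum degree at most $\Delta$. Given $H'\subseteq H$ and a cover $\mathcal C$ of $H\setminus H'$ of weight at most $1$, one explicit round of $O(\Delta^{2r}K^r\log n)$ queries determines $H$.*

**Proof:** We first simplify the cover. If a nonempty set $A$ lies in more than $K^{j-|A|}$ members of size $j>|A|$, replace these members by $A$. The result is a cover with fewer members and no larger weight. When no such step remains,

$$\text{every set } A \text{ lies in at most } K^{j-|A|} \text{ members of } \mathcal C \text{ of size } j>|A|. \tag{3}$$

For $A=\emptyset$ this follows from the bound on the weight.

Greedily color $V$ with $r\Delta$ colors so that the vertices of each edge of $H'$ get distinct colors. Let $\mathcal U$ be the family of unions of $r-1$ color classes. No member of $\mathcal U$ contains an edge of $H'$.

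Let $p$ be the largest power of $1/2$ not exceeding $1/(r2^{r+2}\Delta K)$, and put $Y=16(r\Delta+1)\ell$. Fix $J\in\mathcal C$. For an $r$-set $e\supseteq J$, call a set $S$ *clean for $e$* if $e\setminus J\subseteq S$ and every member of $\mathcal C$ contained in $e\cup S$ is contained in $e$. Grouping the members of $\mathcal C$ by their intersection with $e$ and using (3), we get

$$\sum_{J'\in\mathcal C,\ J'\not\subseteq e}p^{|J'\setminus e|}\le2^rrKp\le\tfrac12 .$$

So a random set of density $p$ is clean for $e$ with probability at least $p^{r-|J|}/2$.

By Lemma 3.2 we can choose a list $\mathcal S_J$ of $Yp^{|J|-r}$ sets with two properties. For every $r$-set $e\supseteq J$, at least $Y/4-\ell$ of them are clean for $e$. For every such $e$ and every $v\notin e$, at most $2Yp+\ell$ of them contain $(e\setminus J)\cup\{v\}$.

We ask all queries

$$J\cup(S\cap U)\qquad(J\in\mathcal C,\ S\in\mathcal S_J,\ U\in\mathcal U).$$

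Their number is $O(\Delta^{2r}\log n)\sum_JK^{r-|J|}=O(\Delta^{2r}K^r\log n)$.

Suppose that $e\supseteq J$ is an $r$-set not in $H$. From each of the at most $r\Delta$ edges of $H$ that meet $e$, pick a vertex outside $e$. Since

$$r\Delta(2Yp+\ell)\le Y/8+r\Delta\ell<Y/4-\ell,$$

some $S\in\mathcal S_J$ is clean for $e$ and avoids all the picked vertices. Choose $U\in\mathcal U$ containing $e\setminus J$. The query $J\cup(S\cap U)$ contains $e$, and contains no edge that meets $e$.

An edge in this query that is disjoint from $e$ would lie in $S\cap U$. It would then not belong to $H'$, so it would contain a member of $\mathcal C$. This is impossible because $S$ is clean. The query is therefore negative.

Thus an $r$-set containing a member of $\mathcal C$ is an edge exactly when it lies in no negative query. All other edges belong to $H'$. □

**Proof of Theorem 4.1:** Write the bound of Lemma 4.5 as $AK^r$, where $\Delta\le A=O(\Delta^{2r}\log n)$. If $d<A$, Lemma 4.3 with $P=V$ and $\mu=m$ finds all of $H$ within the allowed number of queries.

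Otherwise let $K$ be the largest power of two with $AK^r\le d$. Then $1\le\lambda\le2^rAm/d$ and $K\le d$, so Lemma 4.4 uses no more queries than allowed. Its cover has at most $K^r$ members, each contained in at most $\Delta$ edges. Hence $|H\setminus H'|\le\Delta K^r\le d$. Lemma 4.5 finishes with at most $d$ queries. □

Theorem 1.1 is the case $r=2$, $\Delta=1$, $m=\lfloor n/2\rfloor$. The choices $d=\lfloor n/\log n\rfloor$ and $d=\lfloor n/2\rfloor$ give the first two parts of Theorem 1.3.

The first round never reports a false edge of a matching, even if the assumed bound $m$ is wrong. We may therefore run it in parallel for all powers of two $m\le n$, with $d=\lfloor\varepsilon m/2\rfloor$, using Lemma 4.3 directly when this value is zero. For any $0<\varepsilon<1$, this finds at least $(1-\varepsilon)|M|$ edges in one round of $n^{1+o(1)}/\varepsilon$ queries.

## 5 A lower bound for the first round

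Say that $\mathcal F$ *hides $k$ edges* if there is a matching $M_0\cup\{e_1,\dots,e_k\}$, with the $e_i$ distinct and outside $M_0$, such that every member of $\mathcal F$ containing some $e_i$ also contains an edge of $M_0$. In this case the $2^k$ matchings obtained by adding some of the $e_i$ to $M_0$ all give the same answers.

**Lemma 5.1 ([2], Lemma 3.1)** *If a family $\mathcal A$ of finite sets satisfies*

$$\sum_{A\in\mathcal A}\binom{|A|+2}2^{-1}\le\frac{49}{153},$$

*then there is a matching on $\bigcup\mathcal A$ with an edge inside every member of $\mathcal A$.*

**Lemma 5.2** *If $1\le k\le n/2$ and $k|\mathcal F|\le\frac{49}{153}\binom{n-2k+2}2$, then $\mathcal F$ hides $k$ edges.*

**Proof:** Choose disjoint pairs $e_1,\dots,e_k$ uniformly at random. Let $U$ be the set of the other $a=n-2k$ vertices. Fix $i$ and a member $F$ of size $f\ge2$. Conditioned on $e_i\subseteq F$, the expectation of $\binom{|F\cap U|+2}2^{-1}$ is

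$$\sum_{x\ge0}\frac{\binom{f-2}x\binom{n-f}{a-x}}{\binom{x+2}2\binom{n-2}a}
=\sum_{x\ge0}\frac{\binom f{x+2}\binom{n-f}{a-x}}{\binom f2\binom{n-2}a}
\le\frac{\binom n{a+2}}{\binom f2\binom{n-2}a}
=\frac{\binom n2}{\binom f2\binom{a+2}2}.$$

The condition has probability $\binom f2/\binom n2$. Let $\mathcal A$ consist of the sets $F\cap U$ for which $F\in\mathcal F$ contains some $e_i$. The expectation of the sum in Lemma 5.1 is then at most $k|\mathcal F|/\binom{a+2}2\le49/153$. For some outcome, that lemma supplies the required $M_0$ inside $U$. □

**Proof of Theorem 1.2:** If the bound fails, then $\mathcal F$ hides $2d+1$ edges. Two matchings whose sizes differ by $2d+1$ give the same answers, so no estimate is within $d$ of both. Also, $d$ further queries cannot distinguish $2^{2d+1}$ matchings. □

## 6 Other hidden graphs and hypergraphs

By Theorem 4.1, two explicit rounds of $n^{1+o(1)}$ queries learn a Hamilton cycle. The same holds for any $r$-graph whose degrees have a known bound of size $n^{o(1)}$. For the first round, a degree bound is not essential.

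**Theorem 6.1** *Let $1\le m\le n^2$ and $m^{-1/2}\le\varepsilon\le1$, and let $H$ be any hidden graph with at most $m$ edges. One explicit round of*

$$\varepsilon^{-4}\,m\,(\log n)^{O(1)}\,2^{O(\sqrt{\log m\log\log n})}$$

*queries yields a subgraph $H'\subseteq H$, a list of at most $\varepsilon\sqrt m$ vertices, and a list of at most $\varepsilon^2m$ pairs. Every edge of $H\setminus H'$ is a listed pair or contains a listed vertex.*

**Proof:** Apply Lemma 4.4 with $r=2$, taking $K$ to be the largest power of two not exceeding $\varepsilon\sqrt m$. Then $\lambda\le4/\varepsilon^2$. A cover of weight at most $1$ has at most $K$ singletons and at most $K^2$ pairs. □

The randomized algorithm of [2] handles graphs with $O(n)$ edges and maximum degree $O(\sqrt n)$. Taking $\varepsilon=1/\log n$, we find all but $o(n)$ edges of any such graph in one deterministic round of $n^{1+o(1)}$ queries.

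For $r$-uniform matchings, the tradeoff turns out not to depend on $r$.

**Theorem 6.2** *Fix $r\ge2$ and let $1\le d\le n/(6r)$. The least number of deterministic nonadaptive queries that find all but $d$ edges of an $r$-uniform matching is $n^{2+o(1)}/d$. The same holds for the least size of a first round after which $d$ queries always identify the matching.*

**Proof:** The upper bounds follow from Theorem 4.1. For the lower bounds, put $k=2d+1\le n/(2r)$ and let $n$ be large. As in Section 5, it suffices to show that a family with $k|\mathcal F|\le n^2/\ell^{3r+3}$ hides $k$ edges.

Choose uniformly at random disjoint sets $e_1,\dots,e_k$ of size $r$ and $V_1,\dots,V_\ell$ of size $\lfloor n/(2\ell)\rfloor$. Call a query *relevant* if it contains some $e_i$. Say that it has *class $j$* if its size lies in $(2^{j-1},2^j]$. Let $N_j$ be the number of relevant queries of class $j$.

A query $F$ is relevant with probability at most $k(|F|/n)^r$. By Markov's inequality, with probability at least $1-1/\ell$,

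$$N_j\le2^{jr}n^{2-r}\ell^{-3r-1}\qquad\text{for all } j\le\ell. \tag{4}$$

In particular, $N_j=0$ when $2^j\le\ell^3$. By the Chernoff bound for the hypergeometric distribution, with probability $1-o(1)$ every query of a class $j$ with $2^j>\ell^3$ has at least $2^j/(12\ell)$ vertices in $V_j$. Fix an outcome with both properties.

We treat each class separately, using edges inside $V_j$. Replace each relevant query of class $j$ by a subset of its intersection with $V_j$, of size $s=\lceil2^j/(12\ell)\rceil$. Call a vertex *popular* if it lies in more than $s/(2r)$ of these sets. The number $h$ of popular vertices is at most $\min(n,2rN_j)$. Hence (4) gives

$$h^{r-1}\le2rN_jn^{r-2}=O(s^r/\ell^{2r+1}).$$

First consider the sets with at least $s/2$ unpopular vertices. Any $a$ of them together contain at least $ra$ unpopular vertices. By Hall's theorem, they contain pairwise disjoint $r$-sets of unpopular vertices, one in each.

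For the remaining sets, discard fewer than $r$ popular vertices and partition the rest at random into $r$-sets. Fix a remaining set $F$. Repeat the following step $\lfloor s/(8r)\rfloor$ times: choose an undiscarded popular vertex of $F$ whose part has not been exposed, and expose that part. At each step, $F$ still has at least $s/4+r$ such vertices. So the exposed part lies in $F$ with conditional probability at least $(s/(4h))^{r-1}$.

The probability that $F$ contains no part is therefore at most $\exp(-\Omega(s^r/h^{r-1}))=o(n^{-2})$. Some partition thus works for all remaining sets. The chosen $r$-sets from all classes form $M_0$. □

## 7 A deterministic 3-round algorithm

The factor $n^{o(1)}$ above comes from the many levels of the tree, which are needed for property (ii). With one more round, we can first locate sets that contain no edges and then hash in a single step. The following theorem includes the last part of Theorem 1.3.

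**Theorem 7.1** *Given $m$ and $\Delta$, a graph with at most $m$ edges and maximum degree at most $\Delta$ can be learned by an explicit 3-round algorithm with $m(\Delta\log n)^{O(1)}$ queries.*

We use dispersers in place of extractors.

**Theorem 7.2 (Ta-Shma, Umans and Zuckerman [14])** *For every power of two $k\le n$ one can construct, in polynomial time, a set $R$ with $|R|\ge k/(\log n)^{O(1)}$ and maps $f_1,\dots,f_D:V\to R$ with $D\le(\log n)^{O(1)}$, such that $\left|\bigcup_sf_s(S)\right|\ge|R|/2$ whenever $|S|\ge k$.*

**Lemma 7.3 (Hashing)** *There is $w=(\log n)^{O(1)}$ with the following property. For every power of two $K\le n$ one can construct, in polynomial time, a family $\mathcal H$ of at most $w$ maps $V\to[K]$ such that, for every $K$-bounded $G\subseteq V^2$, some $h,h'\in\mathcal H$ satisfy*

$$|\{(h(x),h'(y)):(x,y)\in G\}|\ge|G|/w .$$

**Proof:** In Theorem 7.2 we necessarily have $|R|\le2kD$. Compose each $f_s$ with a fixed map $R\to[k]$ whose fibres have size at most $2D$. On any $k$-set, one of the resulting maps takes $k/(\log n)^{O(1)}$ values. Now include the maps for all smaller powers of two as well. For some $W=(\log n)^{O(1)}$, we obtain a family $\mathcal H_k$ of at most $W$ maps $V\to[k]$ such that every $S$ with $|S|\le k$ has $|h(S)|\ge|S|/W$ for some $h\in\mathcal H_k$.

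This gives a *thinning step*. Suppose that some items, each with a key in $V$, are divided into groups of at most $k$ items with distinct keys. Assign to each group a map that is good for it, and choose the map assigned to the largest number of items. We get one $h\in\mathcal H_k$ and at least a $W^{-2}$ fraction of the items, such that the retained keys in each group have distinct images under $h$.

Let $\mathcal H$ consist of $\mathcal H_K$ and all maps $(h_1,h_2)$ with $h_1\in\mathcal H_k$ and $h_2\in\mathcal H_{K/k}$, where $k\le K$ is a power of two. Here $[k]\times[K/k]$ is identified with $[K]$.

Let $G$ be $K$-bounded. For some such $k$, at least $|G|/(1+\log K)$ of its pairs have a second coordinate occurring more than $k/2$ and at most $k$ times. There are fewer than $2K^2/k$ such coordinates. Keep the $K^2/k$ most frequent ones, or all of them if there are fewer. This retains at least half of those pairs. Now thin three times.

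1. Group the pairs by $y$, with key $x$, and obtain $h_1\in\mathcal H_k$. Each value of $h_1(x)$ now occurs on at most $K^2/k$ pairs, all with distinct $y$.
2. For each value of $h_1$, list its pairs with equal $x$ consecutively, and deal them cyclically into $K$ groups. Each group has at most $K/k$ pairs. Their first coordinates are distinct, because no $x$ occurs more than $K$ times. Thin with key $x$ to obtain $h_2\in\mathcal H_{K/k}$. Each value of $h=(h_1,h_2)$ now occurs on at most $K$ pairs, all with distinct $y$.
3. Group by $h(x)$, with key $y$, and obtain $h'\in\mathcal H_K$.

At least $|G|/(2(1+\log K)W^6)$ pairs remain, and their values $(h(x),h'(y))$ are distinct. □

**Proof of Theorem 7.1:** By adding isolated vertices, which are omitted from the actual queries, assume that $n$ is a power of two. Identify $V$ with a field. Increase $w$ if necessary so that $w\ge\ell+2$. Let $K$ be the least power of two with $K^2\ge32mw^4$. If $K>n$, querying all pairs suffices, so assume $K\le n$.

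For each $h\in\mathcal H$, split the fibres of $h$ into a total of at most $2K$ *cells* of size at most $n/K$. A random affine permutation of $V$ sends two given vertices into the same cell with probability at most $1/K$. By Lemma 3.2 we can find permutations $\pi_1,\dots,\pi_K$ such that, for every $h$ and every pair of vertices, this happens for at most $w$ of the $\pi_j$. A *$(j,h)$-cell* is the preimage under $\pi_j$ of a cell of $h$.

*Round one.* Query all $(j,h)$-cells, of which there are at most $2wK^2$. Every vertex lies in at most $wK$ of them, and every pair in at most $w^2$. So at most $mw^2$ cells are positive.

A vertex is *spoiled at $j$* if it lies in a positive $(j,h)$-cell for some $h$. Let $S$ be the set of vertices spoiled at more than $K/4$ indices. Apply the Cauchy–Schwarz inequality to the numbers $|C\cap S|$ over the positive cells $C$:

$$\left(\frac{|S|K}4\right)^2\le mw^2\left(wK|S|+w^2|S|^2\right).$$

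Since $mw^4\le K^2/32$, it follows that $|S|\le32mw^3/K\le K/w$.

For any two vertices outside $S$, at least half of the indices spoil neither. Greedily choose a set $T$ of at most $2\log n$ indices that includes such an index for every pair outside $S$.

*Round two.* For all $j\in T$ and $h,h'\in\mathcal H$, query every union of a negative $(j,h)$-cell and a negative $(j,h')$-cell. This takes $O(w^2K^2\log n)$ queries. An edge inside such a union has one end in each cell. So for fixed $j,h,h'$, at most $2m$ of these queries are positive.

Let $G_j$ consist of the pairs $x<y$, neither spoiled at $j$, such that for all $h,h'$ the union of the $(j,h)$-cell of $x$ and the $(j,h')$-cell of $y$ is positive. Every edge disjoint from $S$ belongs to some $G_j$ with $j\in T$.

Apply Lemma 7.3 to the image under $\pi_j$ of a $K$-bounded subfamily of $G_j$. Since the cells refine the fibres, this subfamily has at most $2mw$ pairs. By Lemma 4.2, we can find a cover of $G_j$ of weight at most $8mw/K^2\le1/(4w^3)$. These covers, together with the singletons of $S$, cover the hidden graph. Their total weight is at most $|T|/(4w^3)+1/w\le1$.

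*Round three.* Apply Lemma 4.5 with $H'=\emptyset$.

As $K^2=O(mw^4)$, the three rounds use $m(\Delta\log n)^{O(1)}$ queries in total. □

## 8 Open Problems

- Does the Pooling Lemma hold with $\Lambda=(\log n)^{O(1)}$? This would make Theorem 1.1 optimal up to a polylogarithmic factor for $d\le n/8$.
- Is there an explicit algorithm for the matching problem with $O(n\log n)$ queries and a bounded number of rounds?
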